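# A short proof of a corrected convergence theorem for an inertial forward–backward splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract** Khan, Cholamjiak and Kazmi (2018) stated that an inertial forward–backward iteration converges weakly to a common solution of finitely many equilibrium problems, finitely many inclusion problems and countably many fixed point problems. That statement is false, as Ha et al. (2019) observed. We give a short, self-contained proof of a corrected theorem. Under the original hypotheses, several of which can be discarded, the iterates converge weakly to a solution of the combined equilibrium problem. The original conclusion holds if, in addition, two sequences of weights have divergent sums and combining the problems creates no new common solutions. The last condition holds for paramonotone data. Examples show that none of the added conditions can be omitted.

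**Keywords** Equilibrium problem · Inclusion problem · Inertial method · Averaged mapping · Weak convergence · Paramonotonicity

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 90C33

## 1 Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. A mapping is *nonexpansive* if it is 1-Lipschitz. A mapping $A:C\to H$ is *$\eta$-inverse strongly monotone*, where $\eta>0$, if

$$\langle Ax-Az,x-z\rangle\ge\eta\|Ax-Az\|^2,\quad\forall x,z\in C.$$

The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ (Blum and Oettli 1994) has the solution set

$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0,\ \forall y\in C\}.$$

For $B:H\to2^H$, the inclusion problem $0\in Ax+Bx$ has the solution set $(A+B)^{-1}(0)$. It is commonly solved by forward–backward splitting (Lions and Mercier 1979). The inertial term of Polyak (1964) was brought to such problems by Alvarez and Attouch (2001) and Moudafi and Oliny (2003).

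Suwannaut and Kangtunyakarn (2013) and Khuangsatung and Kangtunyakarn (2014) replaced finite families of these problems by their *combinations*. Given bifunctions $F_1,\dots,F_N$, mappings $A_1,\dots,A_N$ and positive weights with $\sum a_i=\sum b_i=1$, put

$$F=\sum_{i=1}^Na_iF_i,\qquad A=\sum_{i=1}^Nb_iA_i,\qquad J=(I+sB)^{-1}(I-sA).$$

Given also $T_i:C\to C$ and $\lambda_i\in(0,1)$ for $i\ge1$, the $K$-mappings of Kangtunyakarn (2011) are

$$K_0=I,\qquad K_n=V_nK_{n-1},\qquad\text{where } V_i=(1-\lambda_i)I+\lambda_iT_i.$$

Khan et al. (2018) considered, for $x_0,x_1\in H$, the iteration

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-y_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nx_n+\beta_nK_nu_n+\gamma_nJu_n.\end{cases}\tag{1.1}$$

(They print $N$ for the last index in $K_n$. We read it as $n$, since otherwise the $T_i$ with $i>N$ never enter the iteration.) Two solution sets must be distinguished:

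$$\Omega=\bigcap_{i=1}^N\mathrm{EP}(F_i)\cap\bigcap_{i=1}^N(A_i+B)^{-1}(0)\cap\bigcap_{i=1}^\infty\mathrm{Fix}(T_i),$$

$$\Gamma=\mathrm{EP}(F)\cap(A+B)^{-1}(0)\cap\bigcap_{i=1}^\infty\mathrm{Fix}(T_i).$$

Their Theorem 3.1 asserts that $\{x_n\}$ converges weakly to a point of $\Omega$. Its hypotheses are Assumption 2.1 below, $\Omega\neq\emptyset$, $\theta_n\le1$, $\sum\lambda_i<\infty$, a coercivity condition (A5) on the $F_i$, and

- (i) $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;
- (ii) $\sum\alpha_n<\infty$;
- (iii) $\{r_n\},\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ have bounded variation.

**This assertion is false, so it cannot be proved as printed.** It fails for three independent reasons. Ha et al. (2019) showed that $\mathrm{EP}(F)$ may be larger than $\bigcap\mathrm{EP}(F_i)$. We show in Sect. 5 that the same happens for the inclusion problems, and that the hypotheses allow $\beta_n$ or $\gamma_n$ to be too small.

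We prove that, under the printed hypotheses, $\{x_n\}$ still converges weakly. Its limit lies in $\Omega$ provided that

$$\sum\beta_n=\sum\gamma_n=\infty\qquad\text{and}\qquad\Gamma=\Omega.\tag{1.2}$$

This is the least that must be added. If $\Gamma\ne\Omega$, the assertion fails for some initial point, and if either series converges, it fails for some data with $\Gamma=\Omega$.

The argument of Khan et al. (2018) rests on a long estimate of $\|x_{n+1}-x_n\|$, on the limit mapping $\lim K_n$ and on about ten quoted lemmas. We use none of these. Our proof comes from one inequality for distances and one for squared distances, and all its lemmas are proved here. We know of no earlier proof of a corrected version of the theorem.

Most of the ingredients are classical. Condition (i) makes the inertial term a summable error, as in quasi-Fejér analysis (Combettes 2001; see also Combettes and Glaudin 2017). The closest general result we know is Theorem 3.5 of Combettes and Yamada (2015) on perturbed products of averaged mappings, which leaves the location of the weak cluster points as a hypothesis. To locate them we use the ideas of Opial (1967), Browder (1968), and Bruck and Reich (1977). The first-index argument in Step 3 is in the spirit of work on random products (Amemiya and Andô 1965; Dye and Reich 1992). Divergent-sum conditions on weights are familiar from projection methods (Bauschke and Borwein 1996; Szwarc 2007).

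## 2 Preliminaries

**Assumption 2.1** Each $F_i$ satisfies, for all $x,y,z\in C$:

- (A1) $F_i(x,x)=0$;
- (A2) $F_i(x,y)+F_i(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F_i(tz+(1-t)x,y)\le F_i(x,y)$;
- (A4) $F_i(x,\cdot)$ is convex and lower semicontinuous.

Each $T_i$ is nonexpansive, each $A_i$ is $\eta$-inverse strongly monotone on $C$, $B$ is maximal monotone, and $0<s<2\eta$. The parameters satisfy $\alpha_n,\beta_n,\gamma_n,\theta_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, $r_n>0$ and $\liminf r_n>0$.

Clearly $F$ inherits (A1)–(A4). Hence $u_n$ in (1.1) exists and is unique (Combettes and Hirstoaga 2005). By Minty's theorem, $(I+sB)^{-1}$ is single-valued and defined on all of $H$ (see Bauschke and Combettes 2011). These two facts serve only to make the iteration well defined.

Expanding the square shows that

$$v_k\rightharpoonup q\quad\Longrightarrow\quad\|v_k-z\|^2-\|v_k-q\|^2\to\|q-z\|^2,\quad\forall z\in H.\tag{2.1}$$

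**Lemma 2.1** *Let $x_{n_k}\rightharpoonup q$ and $x_{m_k}\rightharpoonup q'$, where $n_k,m_k\to\infty$. If $L=\lim_n\|x_n-q'\|$ exists and $\|x_{m_k}-q\|\le\|x_{n_k}-q\|+o(1)$, then $q=q'$.*

*Proof* By (2.1), $\|x_{m_k}-q\|^2\to L^2+\|q-q'\|^2$ and $\|x_{n_k}-q\|^2\to L^2-\|q-q'\|^2$. The assumed inequality therefore forces $q=q'$. □

A mapping $S:C\to H$ is *averaged* if, for some $c>0$,

$$\|Sx-Sz\|^2+c\|(x-Sx)-(z-Sz)\|^2\le\|x-z\|^2,\quad\forall x,z\in C.\tag{2.2}$$

**Lemma 2.2** *Under Assumption 2.1, the mappings $V_i$ and $J$ are averaged. In particular, $K_n$ and $J$ are nonexpansive.*

*Proof* Put $v=x-z$. With $w=T_ix-T_iz$, we have $\|w\|\le\|v\|$, so

$$\|(1-\lambda_i)v+\lambda_iw\|^2\le\|v\|^2-\lambda_i(1-\lambda_i)\|v-w\|^2.$$

This is (2.2) for $V_i$, with $c=(1-\lambda_i)/\lambda_i$.

Now put $w=Jx-Jz$ and $g=Ax-Az$. Convexity of $\|\cdot\|^2$ gives $\langle g,v\rangle\ge\eta\|g\|^2$, and monotonicity of $B$ gives $\langle v-w-sg,w\rangle\ge0$. Hence

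$$\langle v-w,w\rangle\ge s\eta\|g\|^2-s\|g\|\|v-w\|\ge-\frac s{4\eta}\|v-w\|^2.$$

Therefore $\|v\|^2-\|w\|^2=\|v-w\|^2+2\langle v-w,w\rangle\ge(1-\frac s{2\eta})\|v-w\|^2$. □

By definition, $\mathrm{Fix}(V_i)=\mathrm{Fix}(T_i)$ and $\mathrm{Fix}(J)=(A+B)^{-1}(0)$.

**Lemma 2.3** *Under Assumption 2.1, let $p\in\Gamma$, $v_k\in C$, $v_k\rightharpoonup q$ and $n_k\to\infty$.*

- (a) *If $\|v_k-p\|^2-\|Jv_k-p\|^2\to0$, then $Jq=q$.*
- (b) *If $\|v_k-p\|^2-\|K_{n_k}v_k-p\|^2\to0$, then $T_iq=q$ for every $i$.*

*Proof* Note that $q\in C$. Let $S$ be averaged, with $Sp=p$ and $\|v_k-p\|^2-\|Sv_k-p\|^2\to0$. By (2.2), $v_k-Sv_k\to0$. Thus $Sv_k\rightharpoonup q$ and $\|v_k-Sq\|\le\|v_k-q\|+o(1)$, so $Sq=q$ by (2.1). Taking $S=J$ proves (a).

In (b), $\|K_iv_k-p\|$ is nonincreasing in $i$. So for each fixed $i\ge1$,

$$\|K_{i-1}v_k-p\|^2-\|V_iK_{i-1}v_k-p\|^2\to0.$$

If $K_{i-1}v_k\rightharpoonup q$, the first paragraph, applied to this sequence with $S=V_i$, gives $V_iq=q$ and $K_iv_k\rightharpoonup q$. Since $K_0v_k\rightharpoonup q$, induction on $i$ proves (b). □

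The next lemma compares $\Omega$ with $\Gamma$ and is not used in the convergence proof. A bifunction $G$ is *paramonotone* if $p\in\mathrm{EP}(G)$ and $G(p,q)=G(q,p)=0$ imply $q\in\mathrm{EP}(G)$. An example is $G(x,y)=f(y)-f(x)$. The operator $B$ is *paramonotone* if $v\in Bx$, $w\in By$ and $\langle v-w,x-y\rangle=0$ imply $v\in By$. Subdifferentials of convex functions are examples (Iusem 1998).

**Lemma 2.4** *Under Assumption 2.1, $\Omega\subset\Gamma$. If $\Omega\ne\emptyset$ and $q\in\Gamma$, then:*

- (a) *$q\in\bigcap\mathrm{EP}(F_i)$ if every $F_i$ is paramonotone;*
- (b) *$q\in\bigcap(A_i+B)^{-1}(0)$ if $B$ is paramonotone.*

*Proof* Let $p\in\Omega$. Averaging gives $p\in\mathrm{EP}(F)$. It also gives $-Ap\in Bp$, because a maximal monotone operator has convex values. Hence $p\in\Gamma$.

(a) We have $F_i(q,p)\le-F_i(p,q)\le0$, while $\sum a_iF_i(q,p)\ge0$. So $F_i(q,p)=F_i(p,q)=0$, and $q\in\mathrm{EP}(F_i)$.

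(b) Monotonicity of $B$ gives $c_i:=\langle A_ip-Aq,q-p\rangle\ge0$, while

$$\sum b_ic_i=-\langle Aq-Ap,q-p\rangle\le-\eta\sum b_i\|A_iq-A_ip\|^2.$$

So $c_i=0$ and $A_iq=A_ip$ for all $i$. Paramonotonicity now gives $-A_iq=-A_ip\in Bq$. □

We claim no novelty for (a). We recall a repair of this kind in the journal version of Ha et al. (2019), but have consulted only their preprint.

## 3 Main result

**Theorem 3.1** *Let Assumption 2.1 hold, let $\Gamma\ne\emptyset$, and let $\{x_n\}$ be generated by (1.1). Suppose that*

- (C1) $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;
- (C2) $\liminf\beta_n>0$ *or* $\liminf\gamma_n>0$.

*Then $\{x_n\}$ converges weakly to a point $q\in\mathrm{EP}(F)$. If $\sum\beta_n=\infty$, then $q\in\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)$. If $\sum\gamma_n=\infty$, then $q\in(A+B)^{-1}(0)$.*

*Proof* Put $\varepsilon_n=\|y_n-x_n\|$, which is summable by (C1). Let $W$ be the set of weak sequential cluster points of $\{x_n\}$.

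**Step 1.** *The limit $\lim\|x_n-z\|$ exists for every $z\in\Gamma$.*

Let $z\in\mathrm{EP}(F)$. Since $F(u_n,z)\le-F(z,u_n)\le0$, taking $y=z$ in (1.1) gives $\langle z-u_n,u_n-y_n\rangle\ge0$, that is,

$$\|u_n-z\|^2+\|u_n-y_n\|^2\le\|y_n-z\|^2.\tag{3.1}$$

In particular, $\|u_n-z\|\le\|x_n-z\|+\varepsilon_n$. As $K_n$ and $J$ are nonexpansive,

$$\|x_{n+1}-z\|\le\|x_n-z\|+\varepsilon_n+\beta_n\|K_nz-z\|+\gamma_n\|Jz-z\|.\tag{3.2}$$

For $z\in\Gamma$ the last two terms vanish, so $\|x_n-z\|-\sum_{j<n}\varepsilon_j$ is nonincreasing and bounded below. This proves the claim. It follows that $\{x_n\},\{y_n\},\{u_n\}$ are bounded and $W\neq\emptyset$.

**Step 2.** *We have $u_n-x_n\to0$ and $W\subset\mathrm{EP}(F)$.*

Fix $p\in\Gamma$, let $M=\sup_n(\|x_n-p\|+\|y_n-p\|)$, and define the nonnegative numbers

$$d_n=\|u_n-p\|^2-\|K_nu_n-p\|^2,\qquad d_n'=\|u_n-p\|^2-\|Ju_n-p\|^2.$$

By convexity of $\|\cdot\|^2$ and (3.1),

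$$\begin{aligned}\|x_{n+1}-p\|^2&\le\alpha_n\|x_n-p\|^2+(\beta_n+\gamma_n)\|u_n-p\|^2-\beta_nd_n-\gamma_nd_n'\\&\le\|x_n-p\|^2+M\varepsilon_n-(\beta_n+\gamma_n)\|u_n-y_n\|^2-\beta_nd_n-\gamma_nd_n'.\end{aligned}$$

Summing over $n$ gives

$$\sum_n\Big((\beta_n+\gamma_n)\|u_n-y_n\|^2+\beta_nd_n+\gamma_nd_n'\Big)<\infty.\tag{3.3}$$

By (C2), $u_n-y_n\to0$, and so $u_n-x_n\to0$.

Let $q\in W$. It is a weak cluster point of $\{u_n\}$, so $q\in C$. For $y\in C$, (A2) and (1.1) give

$$F(y,u_n)\le\frac1{r_n}\langle y-u_n,u_n-y_n\rangle\to0.$$

By (A4), $F(y,\cdot)$ is weakly lower semicontinuous, so $F(y,q)\le0$ for all $y\in C$. We finish with Minty's argument. For $z_t=ty+(1-t)q$ with $0<t<1$,

$$0=F(z_t,z_t)\le tF(z_t,y)+(1-t)F(z_t,q)\le tF(z_t,y).$$

Now (A3) gives $F(q,y)\ge0$.

**Step 3.** *If $\sum\beta_n=\sum\gamma_n=\infty$, then $W\subset\Gamma$.*

From now on assume that $\liminf\gamma_n>0$. In the other case of (C2), interchange $(\beta_n,K_n,d_n)$ with $(\gamma_n,J,d_n')$, and part (a) of Lemma 2.3 with part (b).

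By (3.3), $d_n'\to0$, so $W\subset\mathrm{Fix}(J)$ by Lemma 2.3(a). Let $q\in W$. Since $Jq=q$ and $\|K_nq-q\|\le2\|q-p\|$, (3.2) yields

$$\|x_m-q\|\le\|x_n-q\|+\sum_{j=n}^{m-1}\big(\varepsilon_j+2\|q-p\|\beta_j\big),\qquad m\ge n.\tag{3.4}$$

Suppose that $\sum\beta_n=\infty$. Then $\liminf d_n=0$ by (3.3). Choose $x_{n_k}\rightharpoonup q$ with $n_k$ so large that $\sum_{j\ge n_k}\beta_jd_j\le k^{-2}$. Let $m_k$ be the first index $m\ge n_k$ with $d_m\le1/k$. Then

$$\sum_{j=n_k}^{m_k-1}\beta_j\le k\sum_{j=n_k}^{m_k-1}\beta_jd_j\le\frac1k,$$

so (3.4) gives $\|x_{m_k}-q\|\le\|x_{n_k}-q\|+o(1)$.

Pass to a subsequence along which $x_{m_k}\rightharpoonup q'$. Then $q'\in W\subset\mathrm{EP}(F)\cap\mathrm{Fix}(J)$. Since $d_{m_k}\to0$, Lemma 2.3(b) shows that $q'\in\Gamma$. By Step 1 and Lemma 2.1, $q=q'\in\Gamma$.

**Step 4.** *The set $W$ is a singleton.*

For every $q\in W$, the limit $\lim\|x_n-q\|$ exists. This follows from Steps 1 and 3 if $\sum\beta_n=\infty$, and from (3.4) if $\sum\beta_n<\infty$. By Lemma 2.1, any two points of $W$ coincide.

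Thus $\{x_n\}$ converges weakly. Its limit lies in $\mathrm{EP}(F)\cap\mathrm{Fix}(J)$, and it lies in $\Gamma$ if $\sum\beta_n=\infty$. □

**Remark 3.1** If both $\liminf\beta_n$ and $\liminf\gamma_n$ are positive, Step 3 takes one line: (3.3) gives $d_n,d_n'\to0$, so $W\subset\Gamma$ by Lemma 2.3. The indices $m_k$ are needed only for weights such as $\beta_n=1/n$, which (ii) and (iii) permit.

We can now state the corrected form of Theorem 3.1 of Khan et al. (2018).

**Corollary 3.1** *Let Assumption 2.1 and conditions (i)–(iii) hold, and let $\Omega\ne\emptyset$. Then the sequence $\{x_n\}$ generated by (1.1) converges weakly to a point $q\in\mathrm{EP}(F)$. If $\sum\beta_n=\sum\gamma_n=\infty$, then $q\in\Gamma$. If moreover $\Gamma=\Omega$, then $q\in\Omega$. The equality $\Gamma=\Omega$ holds in each of the following cases:*

- (a) *$F_1=\dots=F_N$ and $A_1=\dots=A_N$;*
- (b) *$B$ and all the $F_i$ are paramonotone.*

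*Proof* By (ii) and (iii), $\{\beta_n\}$ and $\{\gamma_n\}$ converge and their limits add up to $1$. So (C2) holds. By Lemma 2.4, $\Gamma\ne\emptyset$, and Theorem 3.1 applies. Case (a) is immediate, and case (b) follows from Lemma 2.4. □

Conditions (ii) and (iii) were used only to obtain (C2). The hypotheses $\sum\lambda_i<\infty$, $\theta_n\le1$ and (A5) were not used at all.

## 4 Applications

The applications in Khan et al. (2018) can be corrected in the same way. A mapping $S:C\to C$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if

$$\|Sx-Sz\|^2\le\|x-z\|^2+k\|(I-S)x-(I-S)z\|^2,\quad\forall x,z\in C.$$

Expanding the left side shows that this holds exactly when $I-S$ is $\frac{1-k}2$-inverse strongly monotone.

**Theorem 4.1** *Theorem 3.1 and Corollary 3.1 remain valid when each $T_i$ is a $k_i$-strict pseudo-contraction, provided that $K_n$ is built from the mappings $k_iI+(1-k_i)T_i$.*

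*Proof* These mappings send $C$ into $C$ and have the same fixed points as the $T_i$. They are also nonexpansive (cf. Zhou 2008). Indeed, with $v=x-z$ and $g=(I-T_i)x-(I-T_i)z$, we have $2\langle g,v\rangle\ge(1-k_i)\|g\|^2$, and so $\|v-(1-k_i)g\|\le\|v\|$. □

**Theorem 4.2** *Let $S_1,\dots,S_N:C\to C$ be $k$-strict pseudo-contractions and let $0<s<1-k$. In (1.1), take $J=(1-s)I+s\sum b_iS_i$. Let the $F_i$, the $T_i$ and the parameter sequences satisfy Assumption 2.1. Suppose that (C1) and (C2) hold, that $\sum\beta_n=\sum\gamma_n=\infty$, and that the sets $\mathrm{EP}(F_i)$, $\mathrm{Fix}(S_i)$ and $\mathrm{Fix}(T_i)$ all have a point in common. Then*

$$x_n\rightharpoonup q\in\mathrm{EP}(F)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i)\cap\bigcap_{i=1}^\infty\mathrm{Fix}(T_i).$$

*If every $F_i$ is paramonotone, then also $q\in\bigcap\mathrm{EP}(F_i)$.*

*Proof* Apply Theorem 3.1 and Lemma 2.4 with $A_i=I-S_i$, $\eta=(1-k)/2$ and the paramonotone operator $B=0$. □

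## 5 Examples

We show that each condition in (1.2) is needed. In all the examples, $C$ is the closed unit ball of $\mathbb R$ or $\mathbb R^2$, so (A5), which concerns points of $C$ outside a compact set, holds vacuously. We take

$$N=2,\quad a_i=b_i=\tfrac12,\quad\lambda_i=2^{-i},\quad\theta_n=0,\quad r_n=1,\quad\eta=1,\quad s=\tfrac12.$$

**Example 5.1** Let $H=\mathbb R$, $F_i=0$, $B=0$ and $x_0=x_1=1$.

If $\sum\beta_n<\infty$, take $A_i=0$, $T_1=0$ and $T_i=I$ for $i\ge2$. Then $x_{n+1}=(1-\beta_n/2)x_n$.

If $\sum\gamma_n<\infty$, take $A_i=I$ and $T_i=I$ for all $i$. Then $x_{n+1}=(1-\gamma_n/2)x_n$.

In both cases $\Gamma=\Omega=\{0\}$, but $\lim x_n>0$. Conditions (i)–(iii) allow such weights: take $\alpha_n=0$ and let $\beta_n$ or $\gamma_n$ equal $2^{-n}$.

Next, for any data and any $q\in\Gamma$, the choice $x_0=x_1=q$ gives the constant sequence $x_n=q$, by (3.2). This sequence satisfies (i). So $\Gamma=\Omega$ is necessary for the assertion of Khan et al. (2018), whatever the weights. The next two examples show that this equality can fail. In both, $H=\mathbb R^2$, $T_i=I$, and $R(\xi_1,\xi_2)=(-\xi_2,\xi_1)$.

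**Example 5.2** This is the example of Ha et al. (2019), moved to the disc. Let $A_i=0$, $B=0$ and

$$F_1(x,y)=\langle Rx,y\rangle=-F_2(x,y).$$

Both bifunctions satisfy (A1)–(A4). Testing with $y=\mp Rx$ gives $\mathrm{EP}(F_1)=\mathrm{EP}(F_2)=\{0\}$, whereas $F=0$. Thus $\Omega=\{0\}$ and $\Gamma=C$.

**Example 5.3** Let $F_i=0$. Let $A_1\equiv(0,1)$ and $A_2\equiv(0,-1)$, which are inverse strongly monotone because they are constant. Let $B=R+\partial h$, where $h(\xi_1,\xi_2)=|\xi_2|$. This operator is maximal monotone, being the sum of two maximal monotone operators with full domain.

Every element of $B(\xi_1,\xi_2)$ has first coordinate $-\xi_2$, and $B(t,0)=\{0\}\times[t-1,t+1]$. Hence, within $C$,

$$(A_1+B)^{-1}(0)=[-1,0]\times\{0\},\qquad(A_2+B)^{-1}(0)=[0,1]\times\{0\}.$$

Since $A=0$, we obtain $\Omega=\{0\}$ and $\Gamma=[-1,1]\times\{0\}$. This also disproves the identity $(A+B)^{-1}(0)=\bigcap(A_i+B)^{-1}(0)$, which Khan et al. (2018, Theorem 2.1) quote from Khuangsatung and Kangtunyakarn (2014).

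## 6 Conclusion

Under the hypotheses of Khan et al. (2018), the iteration (1.1) converges weakly, but not always to a point of $\Omega$. Their conclusion is restored by adding (1.2), and no part of (1.2) can be omitted. The proof rests on the two estimates (3.2) and (3.3). It needs no summability of $\{\lambda_i\}$, and it uses the summability and bounded variation conditions (ii) and (iii) only through their consequence (C2).
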